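# Limits of linear models for the stability region of a resistive distribution network with stochastic load demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider electric vehicles (EVs) charging in a radial network with $N$ stations, equal resistances, no reactance, and a relative voltage drop of at most $\Delta\le 1/2$. In the worst case over all vectors of arrival rates, the Linearized Distflow model describes the Distflow stability region with relative error $\delta=\Delta/(2-\Delta)$. We study how many linear constraints on the loads, without auxiliary variables, are needed to do better as $N\to\infty$. For a line, there are thresholds $\delta=\varepsilon_0>\varepsilon_1>\cdots$, with $\delta/(4k+3\Delta)\le\varepsilon_k\le\delta/(4k)$ for $k\ge1$, such that a fixed error strictly between $\varepsilon_k$ and $\varepsilon_{k-1}$ takes $\Theta((\ln N)^k)$ constraints. For the worst tree, a fixed error $\varepsilon\in(0,\delta)$ takes $\exp(N^{\Theta(\delta-\varepsilon)})$ constraints, where the constants in the exponent depend only on $\Delta$. Thus, in the worst case over trees, no such model of polynomial size is asymptotically more accurate than Linearized Distflow.

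## 1 Introduction

EVs that charge in the same neighborhood compete for a limited voltage margin. If they arrive at random, they form a queuing network. Its stability region is the set of arrival rates that the distribution network can sustain. Because of line losses, this region has a curved boundary, and it is usually replaced by a polyhedron for analysis and control. We ask how accurate that replacement can be.

**Stability conditions for EV charging.** Aveklouris, Vlasiou and Zwart [1] model charging under voltage constraints as a resource-sharing network. Christianen, Cruise, Janssen, Shneer, Vlasiou and Zwart [5] compare the Distflow model of Baran and Wu [2] with its lossless linearization, for a line with equal arrival rates. They show that the ratio of the two critical rates tends to an explicit constant $P(\Delta)<1$. The underlying voltage recursion is analyzed further in [6], and unequal arrival rates are studied by simulation in [8]. These papers measure the error of one linear model. They leave open whether other coefficients, or more constraints, would remove that error for all vectors of arrival rates at once.

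**Power flow models.** There are many proposals for better linear models. Examples are optimized linearizations [13] and the polyhedral restrictions of Christianen, van Kempen, Vlasiou and Zwart [7]. General results on convex bodies give any fixed accuracy with $e^{O(N)}$ constraints; see Barvinok [3]. We are not aware of earlier lower bounds for the Distflow region that cover all choices of coefficients, or of a polylogarithmic upper bound for lines.

We count constraints on the loads themselves. This is the number of resources in the resulting bandwidth-sharing network. If auxiliary variables are allowed, the construction of Ben-Tal and Nemirovski [4] leads to compact linear programs [12], and our lower bounds do not apply.

**Approach.** Losses are quadratic in the currents. Spreading a load over many places that share little conductor therefore removes most of its losses. A short list of linear constraints cannot distinguish every concentrated load from its spread versions. On a line, the available places are the roughly $\ln N$ scales of distance from the root. On a tree, they are the branches.

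The line result is related to the covering of an $\ell_1$-ball by Euclidean balls, studied by Maurey and by Schütt [15]. The factor $1/(4k)$ comes from an elementary inequality known in sparse approximation [10].

Section 2 describes the model and Section 3 states the results. The theorems for lines and trees are proved in Sections 4 and 5. Appendix A contains the proofs of the preliminary lemmas.

**Notation.** Vectors are bold, and inequalities between them are coordinate-wise. We write $|\mathbf w|$ for the sum of the entries of $\mathbf w\ge0$. A set $\mathcal D\subseteq\mathbb R_+^n$ is *coordinate-convex* if $0\le\mathbf q\le\mathbf p\in\mathcal D$ implies $\mathbf q\in\mathcal D$.

## 2 Model description

### 2.1 Queuing model of EV charging

EVs arrive at station $j\in\{1,\dots,N\}$ according to a Poisson process of rate $\lambda_j$ and need an $\mathrm{Exp}(1)$ amount of energy, all independently. A nonempty station that receives power $p_j$ completes charges at rate $p_j$. The vector $\mathbf p$ is chosen from a constraint set $\mathcal D$ as a function of the queue lengths. Stability means positive recurrence.

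Let $\mathcal D$ be compact, convex and coordinate-convex. The $\alpha$-fair allocations, $0<\alpha<\infty$, are stable whenever $\boldsymbol\lambda<\boldsymbol\nu$ for some $\boldsymbol\nu\in\mathcal D$; see [16] and [5, Appendix B]. Conversely, in a stable system $\boldsymbol\lambda$ is the stationary mean of the departure rates, so $\boldsymbol\lambda\in\mathcal D$. Hence $\mathcal D$ is the stability region, up to its boundary.

### 2.2 Distribution network model

The network is a tree $\mathcal G$ with root $0$ and stations $1,\dots,N$. As in [5], loads are nonnegative and active, voltages are positive, and all edges have the same resistance and no reactance. By a choice of units, the resistance is $1$.

Let $\pi(e)$ be the parent of station $e$. We also use $e$ for the edge from $\pi(e)$ to $e$. For stations $e,j$, write $e\preceq j$ if $e$ lies on the path from the root to $j$, including $j$ itself. Put
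$$R_{ij}=\#\{e: e\preceq i,\ e\preceq j\},\qquad R_{i0}=0,\qquad P_e=\sum_{j\succeq e}p_j .$$
Then $(\mathbf{Rp})_i=\sum_{e\preceq i}P_e$.

Throughout, $\Delta\in(0,1/2]$ is fixed. The root voltage is $c=1/(1-\Delta)$ and the lowest permitted voltage is $1$. With $d=c-1\le1$ and $\delta=\Delta/(2-\Delta)\le1/3$, we have
$$2d=(1-\delta)(c^2-1),\qquad d^2=\delta(c^2-1).\tag{2.1}$$

### 2.3 Power flow models

#### 2.3.1 Distflow

The current on edge $e$ is $I_e=V_{\pi(e)}-V_e$. The Distflow equations are $I_e=\sum_{j\succeq e}p_j/V_j$. Equivalently,
$$V_i=V_0-\sum_jR_{ij}\frac{p_j}{V_j},\qquad i=1,\dots,N.\tag{2.2}$$
The *Distflow region* $\mathcal C$ consists of all $\mathbf p\ge0$ for which (2.2) has a solution with $V_0=c$ and all $V_i\ge1$. On a line, this is the constraint set of [5]; see Proposition 2.1 there.

For $v>0$, define
$$\phi_{\mathbf p}(v)=\min_{V_1,\dots,V_N\ge\sqrt v}\ \max_i\Big(V_i+\sum_jR_{ij}\frac{p_j}{V_j}\Big)^2 .\tag{2.3}$$
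The next two lemmas collect elementary facts. The monotone iteration and convexity arguments behind them are standard; compare [9] and [1].

**Lemma 2.1.**

1. Equation (2.2) has a solution with $V_0=\sqrt{v'}$ and all $V_i\ge\sqrt v$ if and only if $\phi_{\mathbf p}(v)\le v'$.
2. The function $\phi$ is continuous, nondecreasing and jointly convex in $(\mathbf p,v)$. It is $1$-Lipschitz in $v$.
3. If $w=\max_i(\mathbf{Rp})_i$, then $v+2w\le\phi_{\mathbf p}(v)\le(\sqrt v+w/\sqrt v)^2$.

In particular, $\mathcal C=\{\mathbf p\ge0:\phi_{\mathbf p}(1)\le c^2\}$ is compact, convex and coordinate-convex.

**Lemma 2.2.** For $\mathbf p\ge0$, let $\Lambda_i(\mathbf p)=\sum_eR_{ie}P_e^2$.

1. If $\mathbf p\in\mathcal C$, then $2(\mathbf{Rp})_i+\frac14\Lambda_i(\mathbf p)\le c^2-1$ for all $i$.
2. If $2(\mathbf{Rp})_i+2\Lambda_i(\mathbf p)\le c^2-1$ for all $i$, then $\mathbf p\in\mathcal C$.

#### 2.3.2 Linearized Distflow

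Dropping the losses gives
$$\mathcal C^L=\{\mathbf p\ge0:\ 2(\mathbf{Rp})_i\le c^2-1\text{ for all }i\}.$$
Only the constraints at the leaves matter, so a line needs a single constraint. Lemma 2.1(3) and (2.1) give
$$(1-\delta)\,\mathcal C^L\subseteq\mathcal C\subseteq\mathcal C^L .\tag{2.4}$$
The second inclusion is classical [11, Lemma 12]. The factor $1-\delta$ is attained by loading one station $j$ only, since feasibility then requires $R_{jj}p_j=V_j(c-V_j)\le d$.

#### 2.3.3 Polyhedral models

**Definition 1.** A *polyhedral model* with $m$ constraints is a set
$$\mathcal K=\{\mathbf p\ge0:\ \langle\mathbf a,\mathbf p\rangle\le1\text{ for all }\mathbf a\in\mathcal A\},$$
where $\mathcal A$ consists of $m$ nonnegative vectors. It has *error at most* $\varepsilon\in(0,1)$ if $(1-\varepsilon)\mathcal K\subseteq\mathcal C\subseteq\mathcal K$. Let $m_{\mathcal G}(\varepsilon)$ be the least number of constraints of such a model.

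The coefficients may depend arbitrarily on $\mathcal G$, $\Delta$ and $\varepsilon$. Rescaling $\mathcal K$ turns inner and two-sided approximations into this form. Negative coefficients do not help: since $\mathcal C$ is coordinate-convex, they can be replaced by zero.

Call a load $\mathbf q$ *critical* if $s\mathbf q\notin\mathcal C$ for all $s>1$.

**Lemma 2.3.**

1. If $\mathcal K$ has error at most $\varepsilon$ and $\mathbf q$ is critical, then $\langle\mathbf a,\mathbf q\rangle\ge1-\varepsilon$ for some $\mathbf a\in\mathcal A$.
2. Let $\mathcal D\subseteq\mathbb R_+^n$ be compact, convex and coordinate-convex, with nonempty interior. For $\theta\in(0,1)$, there is a polyhedral model $\mathcal K$ with at most $(3/\theta)^n$ constraints and $(1-\theta)\mathcal K\subseteq\mathcal D\subseteq\mathcal K$.

## 3 Main results

All results are for the model of Section 2. By (2.4), error $\delta$ is achieved with one constraint per leaf. We determine the cost of a smaller error.

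### 3.1 Polyhedral models for a line

Let $m_N^{\rm line}(\varepsilon)$ denote $m_{\mathcal G}(\varepsilon)$ for the line with $N$ stations and the root at one end.

**Theorem 3.1.** There are thresholds $\varepsilon_0>\varepsilon_1>\cdots$, depending only on $\Delta$, with
$$\varepsilon_0=\delta,\qquad \frac{\delta}{4k+3\Delta}\le\varepsilon_k\le\frac{\delta}{4k}\quad(k\ge1),\tag{3.1}$$
such that, for every $k\ge1$ and $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$,
$$m_N^{\rm line}(\varepsilon)=\Theta\big((\ln N)^k\big)\qquad\text{as }N\to\infty .$$
The implied constants depend only on $\Delta$ and $\varepsilon$.

Thus $o(\ln N)$ constraints are asymptotically no better than the single constraint of Linearized Distflow. With $O(\ln N)$ constraints, the error can be divided by about four. Going below $\varepsilon_1$ takes at least of order $(\ln N)^2$ constraints.

### 3.2 Polyhedral models for trees

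Let $m_N^{\rm tree}(\varepsilon)$ be the maximum of $m_{\mathcal G}(\varepsilon)$ over all trees with $N$ stations.

**Theorem 3.2.** Put $\beta_1=1/(20\delta)$ and $\beta_2=30000/\Delta^2$. For every $\varepsilon\in(0,\delta)$ and all sufficiently large $N$,
$$\exp\big(N^{\beta_1(\delta-\varepsilon)}\big)\le m_N^{\rm tree}(\varepsilon)\le\exp\big(N^{\beta_2(\delta-\varepsilon)}\big).\tag{3.2}$$
Moreover, for every $D\ge1$ there is a tree with $8+8^2+\dots+8^D$ stations, and at most four children per node, on which every model with $m$ constraints and error at most $\varepsilon$ satisfies
$$\varepsilon\ge\delta\Big(1-\frac{24+6\log_2\log_2(2m)}{D}\Big).\tag{3.3}$$

On these trees, models with $\exp(N^{o(1)})$ constraints have error at least $\delta-o(1)$. Linearized Distflow is therefore asymptotically optimal among them.

### 3.3 Comparison of stability regions

The lower bounds apply to any controller that guarantees the voltage limit through linear constraints on the loads.

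**Corollary 3.1.** Let $\mathcal K'\subseteq\mathcal C$ be a polyhedral model with fewer than $m_{\mathcal G}(\varepsilon)$ constraints. For some $\boldsymbol\lambda\in(1-\varepsilon)\mathcal C$, no allocation rule with values in $\mathcal K'$ is stable.

*Proof.* If $(1-\varepsilon)\mathcal C\subseteq\mathcal K'$, then $\mathcal K'/(1-\varepsilon)$ has error at most $\varepsilon$, which is impossible. Take $\boldsymbol\lambda\in(1-\varepsilon)\mathcal C\setminus\mathcal K'$ and use Section 2.1. ∎

Table 1 compares the thresholds with the limiting error $1-P(\Delta)$ found in [5] for equal arrival rates.

| $\Delta$ | $1-P(\Delta)$ | $\varepsilon_0=\delta$ | bounds on $\varepsilon_1$ | bounds on $\varepsilon_2$ |
|---|---|---|---|---|
| 0.05 | 1.72 | 2.56 | 0.617–0.642 | 0.314–0.321 |
| 0.1 | 3.53 | 5.26 | 1.223–1.316 | 0.634–0.658 |
| 0.2 | 7.52 | 11.11 | 2.415–2.778 | 1.291–1.389 |

*Table 1: Relative errors on a line, in percent.*

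**Remark 3.1.** The thresholds are given by the variational formula (4.2); we have no closed form for $k\ge1$. At $\varepsilon=\varepsilon_k$ itself, we only obtain an order between $(\ln N)^k$ and $(\ln N)^{k+1}$. The constants in Theorem 3.2 are not optimized. Both theorems concern large networks and worst-case arrival rates, so they do not exclude gains from tuning a model to a small feeder or a known demand profile.

## 4 Proof of Theorem 3.1

We first show that loads at well-separated distances act on the squared voltage by composition of maps. We then define and estimate the thresholds in terms of these maps. The lower and upper bounds on the number of constraints follow.

### 4.1 Decomposition of the line into blocks

On a line, $R_{ij}=\min(i,j)$. Call $jp_j$ the *moment* at station $j$. A *configuration* is a finite list of rational positions $0<x_1<x_2<\cdots$ with moments $\mathbf w\ge0$. Put $H_{ij}=\min(1,x_i/x_j)$. We call $\mathbf w$ *feasible* if some $\mathbf V\ge1$ satisfies
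$$V_i+\sum_jH_{ij}\frac{w_j}{V_j}\le c\qquad\text{for all }i.\tag{4.1}$$

For integer positions, this says that the load with these moments lies in $\mathcal C$. Indeed, unlisted stations can be ignored in (2.3): with $V_i=\sqrt v$, their rows are dominated by the row of the last position. Since $H$ is invariant under dilation of the positions, Lemma 2.1 applies to every configuration.

A *chain* is a configuration with $\mathbf w\ne0$, partitioned into consecutive blocks $B_1,\dots,B_n$, numbered from the root. Let $w(B_b)$ be the total moment of block $b$, and let
$$\phi_b(v)=\min_{\mathbf V\ge\sqrt v}\ \max_{i\in B_b}\Big(V_i+\sum_{j\in B_b}H_{ij}\frac{w_j}{V_j}\Big)^2$$
be the map (2.3) of that block alone. For $S\subseteq\{1,\dots,n\}$, define
$$\Phi_S(\mathbf w)=\psi_1\circ\cdots\circ\psi_n(1),\qquad 
\psi_b(v)=\begin{cases}\phi_b(v),&b\in S,\\ v+2w(B_b),&b\notin S.\end{cases}$$
Thus only the blocks in $S$ have losses.

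By Lemma 2.1, $\Phi_S$ is continuous and convex in $\mathbf w$, and nondecreasing in both $\mathbf w$ and $S$. Also, $\Phi_S(0)=1$ and $\Phi_S(\mathbf w)\ge1+2|\mathbf w|$. Hence there is a unique $\tau_S>0$ with $\Phi_S(\tau_S\mathbf w)=c^2$. We write $\Phi$ and $\tau$ when $S$ contains all blocks. We will use that $\Phi_S(\mathbf w)\le c^2$ implies $|\mathbf w|\le(c^2-1)/2<2d$.

**Lemma 4.1.** Consider a chain.

1. If $\mathbf w$ is feasible, then $\Phi(\mathbf w)\le c^2$.
2. Let $\theta\in(0,1)$. Suppose that $\Phi(\mathbf w)\le c^2$, and that $\sum_{j>e}(x_e/x_j)w_j\le\theta d$ whenever $e$ is the last index of a block. Then $(1-\theta)^2\mathbf w$ is feasible.

*Proof.* (1) Let $\mathbf V$ satisfy (4.1), and put $c_b=c-\sum_{j\in B_1\cup\dots\cup B_b}w_j/V_j$. Then $c_0=c$, and the last row of (4.1) gives $c_n\ge1$. For $i\in B_b$, set
$$U_i=c_{b-1}-\sum_{j\in B_b}H_{ij}w_j/V_j .$$
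We have $U_i\ge\max(V_i,c_b)$. Using $\mathbf U$ in the definition of $\phi_b$ gives $\phi_b(c_b^2)\le c_{b-1}^2$. Composing these inequalities proves the claim.

(2) Put $v_n=1$ and $v_{b-1}=\phi_b(v_b)$, and let $\mathbf V$ consist of the minimizers for the blocks. The last row of block $b$ gives
$$\sum_{j\in B_b}w_j/V_j\le\sqrt{v_{b-1}}-\sqrt{v_b}.$$
Let $i$ lie in a block with last index $e$. Adding these inequalities for the earlier blocks to row $i$ gives
$$V_i+\sum_{j\le e}H_{ij}w_j/V_j\le\sqrt{v_0}\le c.$$
Now take $U_j=(1-\theta)V_j+\theta$, so that $U_j\ge\max(1,(1-\theta)V_j)$. Then
$$U_i+(1-\theta)^2\sum_jH_{ij}\frac{w_j}{U_j}\le(1-\theta)c+\theta+\sum_{j>e}\frac{x_i}{x_j}w_j\le(1-\theta)c+\theta+\theta d=c .\qquad∎$$

### 4.2 The thresholds

For $k\ge0$, define
$$\varepsilon_k=\sup_{\text{chains}}\ \min_{|S|\le k}\Big(1-\frac{\tau}{\tau_S}\Big).\tag{4.2}$$
This is the worst-case error when the losses of the best $k$ blocks are retained.

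**Lemma 4.2.** The numbers (4.2) satisfy (3.1). In particular, they are strictly decreasing.

*Proof. Upper bounds.* Scale a chain so that $\tau=1$. Put $v_n=1$, $v_{b-1}=\phi_b(v_b)$ and $d_b=\sqrt{v_{b-1}}-\sqrt{v_b}\ge0$. Then $\sum_bd_b=d$. Lemma 2.1(3) gives $\sqrt{v_b}\,d_b\le w(B_b)$, so
$$v_{b-1}\le v_b+2w(B_b)+d_b^2.$$
All maps $\psi_b$ are nondecreasing and $1$-Lipschitz. Induction from the far end therefore gives
$$\Phi_S(\mathbf w)\ge c^2-\sum_{b\notin S}d_b^2.$$
Since $\tau_S\ge1$, convexity gives $\Phi_S(\mathbf w)-1\le(c^2-1)/\tau_S$. Thus
$$1-\frac1{\tau_S}\le\frac{\sum_{b\notin S}d_b^2}{c^2-1}.$$

For $S=\emptyset$, the numerator is at most $d^2$. For $k\ge1$ we may assume $n>k$. Let $S$ index the $k$ largest $d_b$, and let $s$ be their sum. The numerator is then at most $(s/k)(d-s)\le d^2/(4k)$. The upper bounds follow from (2.1).

*Lower bounds.* Take $n$ blocks with one position each. With $\eta=d/n$, let
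$$w_{n-i}=(1+i\eta)\eta,\qquad i=0,\dots,n-1.$$
A single position with moment $w\le v$ has the map $v\mapsto(\sqrt v+w/\sqrt v)^2$. Each block therefore raises the voltage by $\eta$, and $\tau=1$. Also,
$$1+2\sum_{l<i}w_{n-l}=(1+i\eta)^2-i\eta^2\ge\Big(1-\frac{\Delta^2}n\Big)(1+i\eta)^2,\qquad 0\le i\le n,\tag{4.3}$$
because $y/(1+y)^2$ increases on $[0,1]$ and $d/c=\Delta$.

Let $|S|\le k$ and $\sigma=\tau_S\ge1$. In the composition defining $\Phi_S(\sigma\mathbf w)$, the input of block $n-i$ is at least the left side of (4.3). Lemma 2.1(3) yields
$$c^2-1\le\sigma(c^2-1-n\eta^2)+\frac{\sigma^2k\eta^2}{1-\Delta^2/n}.$$
In terms of $\zeta=1-1/\sigma$, this reads
$$\zeta\ge\frac\delta n-\frac{k\delta}{n^2(1-\zeta)(1-\Delta^2/n)}.$$

For $k=0$, take $n=1$ to get $\zeta\ge\delta$. For $k\ge1$, take $n=2k$. We may assume $\zeta\le\delta/(4k)$. With $\beta=\delta+2\Delta^2\le5\Delta/3\le5/6$, we have $(1-\zeta)(1-\Delta^2/n)\ge1-\beta/(4k)$. Hence
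$$\zeta\ge\frac\delta{4k}\cdot\frac{4k-2\beta}{4k-\beta}=\frac{\delta}{4k+\frac{\beta}{1-\beta/(2k)}}\ge\frac{\delta}{4k+3\Delta}.\qquad∎$$

### 4.3 Lower bound on the number of constraints

**Proposition 4.1.** If $k\ge0$ and $\varepsilon<\varepsilon_k$, then $m_N^{\rm line}(\varepsilon)=\Omega((\ln N)^{k+1})$.

*Proof.* By (4.2), there are a chain with $\tau=1$ and a number $\sigma$ such that
$$\frac1{1-\varepsilon}<\sigma<\tau_S\qquad\text{for all }|S|\le k.$$
Let the chain have $n$ blocks. After a dilation, its positions are integers, at most $X$ say. Choose a positive integer $M$, a number $\theta\in(0,1)$ and an integer $T$ such that
$$\Phi_S(\sigma\mathbf w)+\frac{\sigma^2|\mathbf w|^2}{M}\le c^2\ \ (|S|\le k),\qquad(1-\theta)^2\sigma(1-\varepsilon)>1,\qquad T\ge\frac{2X}\theta .\tag{4.4}$$
None of these choices depends on $N$.

Let $L=\lfloor(\log_TN)/n\rfloor$, and take $N$ so large that $L\ge M$. For $\ell\in\mathcal L_b=\{(b-1)L,\dots,bL-1\}$, let $\mathbf q^{b,\ell}$ be the load with moment $w_j$ at station $x_jT^\ell$ for each $j\in B_b$. It is a dilated copy of block $b$, and all its stations are at most $N$.

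Suppose that $\mathcal K$ has error at most $\varepsilon$ and $m<2^{-n}(L/M)^{k+1}$ constraints. For each $\mathbf a\in\mathcal A$ and each $b$, *mark* the $M$ elements $\ell\in\mathcal L_b$ with the largest values of $\langle\mathbf a,\mathbf q^{b,\ell}\rangle$, breaking ties arbitrarily.

Draw $\ell_b\in\mathcal L_b$ uniformly and independently. For a given $\mathbf a$, more than $k$ of them are marked with probability at most $2^n(M/L)^{k+1}$. We can therefore fix $\ell_1,\dots,\ell_n$ so that every $\mathbf a\in\mathcal A$ marks at most $k$ of them.

The load $\mathbf q=\sum_b\mathbf q^{b,\ell_b}$ forms a chain with the same block maps as the original one. It is critical by Lemma 4.1(1). By Lemma 2.3(1), $\langle\mathbf a,\mathbf q\rangle\ge1-\varepsilon$ for some $\mathbf a\in\mathcal A$. Let $S$ be the set of $b$ for which this $\mathbf a$ marks $\ell_b$. Spread each other block over its marked copies:
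$$\mathbf q'=\sum_{b\in S}\mathbf q^{b,\ell_b}+\sum_{b\notin S}\frac1M\sum_{\ell\in\mathcal L_b\text{ marked}}\mathbf q^{b,\ell}.$$
By the choice of the marks, $\langle\mathbf a,\mathbf q'\rangle\ge\langle\mathbf a,\mathbf q\rangle\ge1-\varepsilon$.

Regard $\sigma\mathbf q'$ as a chain in which every copy is a block. For $b\notin S$, the $M$ copies of block $b$ are consecutive. By Lemma 2.1(3), together they map $v\ge1$ to at most
$$v+2\sigma w(B_b)+\sigma^2w(B_b)^2/M.$$
All maps are nondecreasing and $1$-Lipschitz, so the value of $\Phi$ for this chain is at most $\Phi_S(\sigma\mathbf w)+\sigma^2|\mathbf w|^2/M\le c^2$.

The ratio of a position to any position in a later block is at most $X/T\le\theta/2$, and the total moment is less than $2d$. Lemma 4.1(2) gives $(1-\theta)^2\sigma\mathbf q'\in\mathcal C$. By (4.4), this load violates the constraint $\mathbf a$, contradicting $\mathcal C\subseteq\mathcal K$. ∎

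### 4.4 Construction of a matching model

**Proposition 4.2.** If $k\ge1$ and $\varepsilon>\varepsilon_k$, then $m_N^{\rm line}(\varepsilon)=O((\ln N)^k)$.

*Proof.* Choose a rational $\theta\in(0,1)$ such that $\rho=1-\theta$ satisfies $\rho^5(1-\varepsilon_k)\ge1-\varepsilon$.

*Aggregation.* Take the positions $x_\ell=\rho^{-\ell}\le N$, for $\ell=0,\dots,L-1$, so that $L=O(\ln N)$. Let bin $\ell$ consist of the stations in $[x_\ell,x_\ell/\rho)$, and let $w_\ell(\mathbf p)$ be their total moment. For $i$ in bin $\ell$ and $j$ in bin $\ell'$,
$$\rho H_{\ell\ell'}\le\min(1,i/j)\le H_{\ell\ell'}/\rho .$$
Consequently,
$$\mathbf p\in\mathcal C\ \Rightarrow\ \rho\,\mathbf w(\mathbf p)\text{ is feasible},\qquad\quad \mathbf w(\mathbf p)\text{ is feasible}\ \Rightarrow\ \rho\,\mathbf p\in\mathcal C.\tag{4.5}$$
For the first implication, give each bin the largest voltage of its stations, or $1$ if it is empty. For the second, give each station the voltage of its bin.

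*The model.* Put $h=\lceil2/\theta^2\rceil$. Let $W$ range over the families of at most $k$ disjoint intervals in $\{0,\dots,L-1\}$, each with at most $h$ elements. There are at most $(Lh+1)^k$ such families. Take the intervals of $W$ and the remaining gaps as blocks, and let $\Phi_W$ be the function with losses only in the intervals of $W$.

This function depends on $\mathbf w$ through at most $kh+k+1$ variables: the moments in the intervals and the total moment of each gap. In these variables, Lemma 2.3(2) applies to $\{\Phi_W\le c^2\}$. It gives a polyhedron $\mathcal K_W\subseteq\mathbb R_+^L$ with at most $(3/\theta)^{kh+k+1}$ constraints and
$$\rho\,\mathcal K_W\subseteq\{\mathbf w\ge0:\Phi_W(\mathbf w)\le c^2\}\subseteq\mathcal K_W .$$
Define
$$\mathcal K=\{\mathbf p\ge0:\ \rho\,\mathbf w(\mathbf p)\in\mathcal K_W\text{ for all }W\}.$$
This model has $O((\ln N)^k)$ constraints. By (4.5), Lemma 4.1(1) and $\Phi_W\le\Phi$, it contains $\mathcal C$.

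*Its error.* Let $0\ne\mathbf p\in\mathcal K$ and $\mathbf u=\rho^2\mathbf w(\mathbf p)$. Then $\Phi_W(\mathbf u)\le c^2$ for all $W$, and so $|\mathbf u|<2d$. Put $y_e=\sum_{\ell>e}\rho^{\ell-e}u_\ell$. Since $\sum_ey_e\le|\mathbf u|/\theta$, fewer than $2/\theta^2$ indices have $y_e>\theta d$.

Make $\mathbf u$ into a chain by ending a block at every $e$ with $y_e\le\theta d$. Each block has at most $h$ elements. Merging adjacent lossless blocks does not change $\Phi_S$, so every $\Phi_S$ with $|S|\le k$ is one of the functions $\Phi_W$. Hence $\tau_S\ge1$ for all these $S$, and (4.2) gives $\tau\ge1-\varepsilon_k$.

By Lemma 4.1(2), $\rho^2(1-\varepsilon_k)\mathbf u$ is feasible. By (4.5), $\rho^5(1-\varepsilon_k)\mathbf p\in\mathcal C$, and thus $(1-\varepsilon)\mathbf p\in\mathcal C$. ∎

Theorem 3.1 follows from Lemma 4.2, Proposition 4.2, and Proposition 4.1 with $k-1$ in place of $k$.

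## 5 Proof of Theorem 3.2

We construct a random critical load such that conditioning on any event that is not too rare leaves a mean load with small losses. This gives the lower bound. For the upper bound, we add to $\mathcal C^L$ constraints that account for the losses in subtrees with few leaves.

### 5.1 A random critical load

Start with the complete $4$-ary tree of depth $D$, whose nodes we call *junctions*. Replace the link into each junction at level $l$ by a path of $2^l$ edges. The resulting tree has $N_D=\sum_{l=1}^D8^l$ stations.

Divide the four children of each internal junction into two pairs. From every pair, select one child uniformly and independently. The root is *active*, and so is each selected child of an active junction. Put $\eta=d/D$, and let $\mathbf p$ place the load $\eta2^{-D}$ at each of the $2^D$ active leaves.

On the path into an active junction at level $l$, we have $P_e=\eta2^{-l}$. Hence $(\mathbf{Rp})_i\le d$ for all $i$, with equality at the active leaves.

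Every outcome $\mathbf p$ is critical. To see this, suppose $s\mathbf p\in\mathcal C$, and let $i$ be the active leaf with the largest voltage. By (2.2), $V_i\le c-sd/V_i$. Since $V_i\ge1\ge c/2$, we get $sd\le V_i(c-V_i)\le d$.

Let $\mathcal K$ have $m$ constraints and error at most $\varepsilon$. By Lemma 2.3(1), there is an $\mathbf a\in\mathcal A$ for which the event $E=\{\langle\mathbf a,\mathbf p\rangle\ge1-\varepsilon\}$ has probability at least $1/m$. The conditional mean $\bar{\mathbf p}=\mathbb E[\mathbf p\mid E]$ satisfies
$$\langle\mathbf a,\bar{\mathbf p}\rangle\ge1-\varepsilon,\qquad(\mathbf R\bar{\mathbf p})_i\le d\quad\text{for all }i.\tag{5.1}$$

### 5.2 Losses of the conditional mean

**Lemma 5.1.** With $\mu=\log_2(2m)$, we have $\Lambda_i(\bar{\mathbf p})\le(8+2\log_2\mu)\,d^2/D$ for all $i$.

*Proof.* Let $\omega_z=\mathbb P(z\text{ is active}\mid E)$. Fix a junction $y$, and let $z$ range over its descendants $h$ levels below it. Take two independent samples of the selections. Let $Z_h$ count those $z$ for which all $h$ junctions after $y$ on the way to $z$ are selected in both samples. Then $Z_h\le2^h$, and
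$$\sum_z\omega_z^2\le\mathbb E[Z_h\mid\text{both samples lie in }E].$$

Without conditioning, $Z_h$ is a Galton–Watson process with offspring law $\mathrm{Bin}(2,1/2)$. Its generating function satisfies $g(1+u)=1+u+u^2/4$, so
$$g\Big(1+\frac1{j+1}\Big)\le1+\frac1j\qquad(j\ge1).$$
Iterating, and using $2^{1/(h+1)}\le1+1/(h+1)$, gives $\mathbb E\,2^{Z_h/(h+1)}\le2$. Conditioning multiplies this bound by at most $m^2$. By Jensen's inequality,
$$\sum_z\omega_z^2\le(h+1)\log_2(2m^2)\le2(h+1)\mu.$$
Since $(h+1)2^{-h}\le2(2/3)^h$, it follows that
$$\sum_{h}2^{-h}\sum_z\omega_z^2\le\sum_{h\ge0}\min\{1,\,4\mu(2/3)^h\}\le\lceil\log_{3/2}(4\mu)\rceil+3\le8+2\log_2\mu .\tag{5.2}$$

The path into a junction $z$ at level $l+h$ has $2^{l+h}$ edges, each with $\bar P_e=\eta2^{-l-h}\omega_z$. If $f$ is an edge on the path into a junction at level $l$, then (5.2) gives
$$\sum_{e\succeq f}\bar P_e^{\,2}\le2^{-l}\eta^2(8+2\log_2\mu).$$
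Finally, $\Lambda_i(\bar{\mathbf p})=\sum_{f\preceq i}\sum_{e\succeq f}\bar P_e^{\,2}$, and at most $2^l$ edges $f\preceq i$ belong to level $l$. Summing over the $D$ levels proves the lemma. ∎

### 5.3 Lower bound on the number of constraints

For (3.3), we may assume $\varepsilon\le\delta$. Put $\kappa=(16+4\log_2\mu)/D$. If $\sigma>1/(1-\varepsilon)$, then $\sigma\bar{\mathbf p}\notin\mathcal C$ by (5.1). Lemmas 2.2(2) and 5.1 imply
$$2\sigma d+\sigma^2\kappa d^2>c^2-1 .$$
By (2.1), this says $1-\delta+\sigma\kappa\delta>1/\sigma$. Let $\sigma$ decrease to $1/(1-\varepsilon)\le3/2$. We obtain $\varepsilon\ge\delta(1-3\kappa/2)$, which is (3.3).

For general $N$, take the largest $D$ with $N_D\le N$, so that $D\ge\frac13\log_2N-2$. Attach the remaining stations as a path below a leaf. Setting their loads to zero turns any model for this tree into a model for the original one, with no larger error. Then (3.3) gives
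$$\log_2(2m)\ge2^{-5}N^{(\delta-\varepsilon)/(18\delta)}.$$
This proves the lower bound in (3.2) for large $N$.

### 5.4 Construction of a model for an arbitrary tree

Fix a tree with $N\ge2$ stations and an integer $n\ge1$. Put $\gamma=d^2/(10^4n)$ and $Q=(2N)^{1/n}$. For a station $i$ and $\mathbf t\in\mathbb R_+^N$, define the affine function
$$F_{i,\mathbf t}(\mathbf p)=2(\mathbf{Rp})_i+\frac14\sum_eR_{ie}(2t_eP_e-t_e^2).$$
Since $2t_eP_e-t_e^2\le P_e^2$, Lemma 2.2(1) shows that $F_{i,\mathbf t}\le c^2-1$ on $\mathcal C$.

**Lemma 5.2.** There is a set $\mathcal T$ of $\exp(O(nQ\ln^2N))$ vectors, containing $0$, with the following property. If $\mathbf p\ge0$, $\max_i(\mathbf{Rp})_i=d$ and $(1+\gamma)\mathbf p\notin\mathcal C$, then $F_{j,\mathbf t}(\mathbf p)\ge2d(1+\gamma)$ for some station $j$ and some $\mathbf t\in\mathcal T$.

*Proof.* Let $y_i=d-(\mathbf{Rp})_i\in[0,1]$ and $y_0=d$, so that $P_e=y_{\pi(e)}-y_e$.

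*Step 1: a subtree whose loads have little slack.* Use $V_j=1+y_j/2$ in (2.3), and note that $1/V_j\le1-y_j/3$. As $(1+\gamma)\mathbf p\notin\mathcal C$, some row $i$ exceeds $c$. This gives
$$\frac{y_i}2+\frac13\sum_{f\preceq i}\sum_{j\succeq f}p_jy_j<\gamma d .$$
In particular, $y_i<d/2$. The edges $f\preceq i$ with $y_{\pi(f)}\ge d/2$ therefore have $\sum_fP_f>d/2$. One of them, say $z$, satisfies
$$y_{\pi(z)}\ge d/2,\qquad P_z>0,\qquad\sum_{j\succeq z}p_jy_j\le6\gamma P_z .$$

Choose a random station $J\succeq z$ with $\mathbb P(J=j)=p_j/P_z$. Then $\mathbb Ey_J\le6\gamma$, so $\mathbb P(y_J>d/4)\le1/4$. Also, $\mathbb P(p_J\le P_z/(2N))\le1/2$. With probability at least $1/4$, we thus have
$$p_J>\frac{P_z}{2N}\qquad\text{and}\qquad\sum_{z\preceq e\preceq J}P_e=y_{\pi(z)}-y_J\ge\frac d4 .\tag{5.3}$$
This also shows that $P_z\ge d/(4N)$.

*Step 2: the retained losses.* For $s=0,\dots,n-1$, give an edge $e\succeq z$ *class* $s$ if $Q^{-s-1}P_z<P_e\le Q^{-s}P_z$. Write $f\to e$ if $f\preceq e$ and the two edges have the same class. Let $W(j)$ be the set of $e$ such that $f\to e$ for some $f\preceq j$.

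Let $h_s$ be the sum of $P_e$ over the edges $e\preceq J$ of class $s$. On the event (5.3), all edges from $z$ to $J$ have a class, so $\sum_sh_s\ge d/4$. Using $\mathbb P(e\preceq J)=P_e/P_z$ for $e\succeq z$, and then Cauchy–Schwarz, we find
$$\mathbb E\sum_{e\in W(J)}R_{Je}P_e^2\ \ge\ \sum_{f\to e}\frac{P_f}{P_z}P_e^2\ =\ \mathbb E\sum_{f\to e,\ e\preceq J}P_fP_e\ \ge\ \frac12\,\mathbb E\sum_sh_s^2\ \ge\ \frac{d^2}{128n}.$$

For $e\in W(j)$, let $t_e(j)$ be $P_e$ rounded down to an integer power of $2$. Then $2t_eP_e-t_e^2\ge\frac34P_e^2$. Put $t_e(j)=0$ elsewhere. We obtain
$$\mathbb E\,F_{J,\mathbf t(J)}(\mathbf p)\ge2d-12\gamma+\frac{3d^2}{2048n}\ge2d+2\gamma\ge2d(1+\gamma).$$
Some value $j$ of $J$ therefore gives the required inequality.

*Step 3: counting.* Let $\mathcal T$ consist of $0$ and all vectors $\mathbf t(j)$ that arise from any such $\mathbf p$. Their nonzero entries lie in $[d/(16N^2),d]$, an interval containing $O(\ln N)$ powers of $2$.

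Fix such a power $u$ and a class $s$. The class-$s$ edges with $t_e(j)\ge u$, if there are any, form a subtree whose top is the first class-$s$ edge on the path to $j$. The leaves of this subtree serve disjoint sets of stations. Each carries more than $Q^{-s-1}P_z$, and together they carry at most $Q^{-s}P_z$. Hence there are fewer than $Q$ leaves.

A subtree is determined by its top and its leaves. Thus $\mathbf t(j)$ is determined by $O(n\ln N)$ lists of at most $Q+1$ stations, which gives the bound on $|\mathcal T|$. ∎

Now let
$$\mathcal K=\{\mathbf p\ge0:\ F_{j,\mathbf t}(\mathbf p)\le c^2-1\text{ for all }j\text{ and all }\mathbf t\in\mathcal T\}.$$
This is a polyhedral model with $\mathcal C\subseteq\mathcal K\subseteq\mathcal C^L$. Write a nonzero element of $\mathcal K$ as $\sigma\mathbf p$ with $\max_i(\mathbf{Rp})_i=d$. Then $\mathbf p\in\mathcal C$ and $(1-\delta)\sigma\le1$. We claim that
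$$(1-\delta)(1+\gamma)\sigma\mathbf p\in\mathcal C.$$

This is immediate if $(1+\gamma)\mathbf p\in\mathcal C$. Otherwise, let $F$ be the function given by Lemma 5.2. We have $F(\mathbf p)\le c^2-1$. Since $F(0)\le0$, we also have $\sigma F(\mathbf p)\le F(\sigma\mathbf p)\le c^2-1$ when $\sigma\ge1$. In either case, $2d(1+\gamma)\sigma\le c^2-1$. By (2.1), $(1-\delta)(1+\gamma)\sigma\le1$, and the claim follows.

So $\mathcal K$ has $\exp(O(nN^{1/n}\ln^2N))$ constraints and error at most
$$\delta-(1-\delta)\gamma\le\delta-\frac{\Delta^2}{15000\,n}.$$
Given $\varepsilon<\delta$, put $x=\Delta^2/(15000(\delta-\varepsilon))$, so that $\beta_2(\delta-\varepsilon)=2/x$. If $x\ge1$, take $n=\lfloor x\rfloor$. The error is then at most $\varepsilon$, and $1/n<2/x$. If $x<1$, the bound $(3/\varepsilon)^N$ of Lemma 2.3(2) suffices. In both cases the upper bound in (3.2) holds for large $N$. This completes the proof of Theorem 3.2. ∎

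## Appendix A. Properties of the power flow models

Consider a solution of (2.2). The power received at station $f$ equals the downstream load plus the downstream losses:
$$V_fI_f=P_f+\sum_{e\succ f}I_e^2.$$
Also, $V_{\pi(f)}^2-V_f^2=2V_fI_f+I_f^2$. Summing over $f\preceq i$ gives
$$V_0^2-V_i^2=2(\mathbf{Rp})_i+\sum_e\big(R_{ie}+R_{i\pi(e)}\big)I_e^2,\tag{A.1}$$
where $0\le R_{i\pi(e)}\le R_{ie}$.

### A.1 Proof of Lemma 2.1

(1) A solution is a candidate in (2.3) with value $v'$. Conversely, suppose $\phi_{\mathbf p}(v)\le v'$, and let $\mathbf V$ be a minimizer. The right side of (2.2), with $V_0=\sqrt{v'}$, defines a monotone map that sends $\mathbf V$ to a vector at least $\mathbf V$. Its iterates increase and are bounded by $\sqrt{v'}$, so they converge to a solution.

(2) Continuity, monotonicity and the identity $\phi_{s\mathbf p}(sv)=s\phi_{\mathbf p}(v)$ for $s>0$ follow from (2.3). With $v_i=V_i^2$, the Distflow equations read
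$$p_j=\sum_{i\text{ adjacent to }j}\big(\sqrt{v_iv_j}-v_j\big).$$
The right side is superadditive in the squared voltages. Adding the squared voltages of solutions for $\mathbf p$ and $\mathbf q$ therefore gives a solution for a load of at least $\mathbf p+\mathbf q$. By part (1) and monotonicity,
$$\phi_{\mathbf p+\mathbf q}(v+u)\le\phi_{\mathbf p}(v)+\phi_{\mathbf q}(u).$$
Together with homogeneity, this proves convexity. The case $\mathbf q=0$, where $\phi_0(u)=u$, gives the Lipschitz bound.

(3) The lower bound follows from part (1) and (A.1). For the upper bound, take all $V_i=\sqrt v$ in (2.3). ∎

### A.2 Proof of Lemma 2.2

(1) All voltages are at most $c\le2$, so $I_e\ge P_e/2$. Apply (A.1).

(2) By Brouwer's theorem, there is a vector with
$$V_i=c-\sum_jR_{ij}\frac{p_j}{\max(V_j,1)}\qquad\text{for all }i.$$
The hypothesis gives $V_i\ge c-(c^2-1)/2>0$. Thus $\mathbf V$ solves (2.2) for the load $p_j'=p_j\min(V_j,1)\le p_j$, with currents $0\le I_e\le P_e$. By (A.1) and the hypothesis, $V_i\ge1$ for all $i$. Hence $\mathbf p=\mathbf p'\in\mathcal C$. ∎

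### A.3 Proof of Lemma 2.3

(1) Otherwise, $s\mathbf q/(1-\varepsilon)\in\mathcal K$ for some $s>1$, and then $s\mathbf q\in\mathcal C$.

(2) The vectors whose coordinate-wise absolute value lies in $\mathcal D$ form the unit ball of a norm. By the standard volume argument, the dual unit ball has a $\theta$-net with at most $(1+2/\theta)^n$ points [14, Lemma 4.10]. Let $\mathcal A$ consist of their coordinate-wise absolute values. For $\mathbf p\ge0$,
$$(1-\theta)\|\mathbf p\|\le\max_{\mathbf a\in\mathcal A}\langle\mathbf a,\mathbf p\rangle\le\|\mathbf p\|,$$
which gives both inclusions. ∎
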